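\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\DB}{\mathrm{D}_{\mathrm{B}}}
\newcommand{\Dchi}[2]{\mathrm{D}_{\chi^2}(#1\,\|\,#2)}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

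\title{The copy complexity of chi-squared tomography\\ with product measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a state of rank at most $r$, where $r\ge2$, is shared by a fixed number $k\ge 2$ of parties with local dimensions $d_i\ge 2$. Write $d=\prod_i d_i$ and $K=\prod_i\min\{r,d_i\}$. We determine the copy complexity of tomography by adaptive single-copy measurements whose POVM elements are tensor products. For accuracy $\eps\le 10^{-4}$, it is
\[
\Theta\Bigl(\frac{r^{1.5}d^{1.5}}{\eps}+\frac{rK^2}{\eps^2}\Bigr)\ \text{ for Bures $\chi^2$-divergence},\qquad
\Theta\Bigl(\frac{r^{2}d}{\eps}+\frac{r^2K}{\eps^2}\Bigr)\ \text{ for infidelity},
\]
with constants depending only on $k$. The second formula also holds for relative entropy, up to logarithmic factors.

So the $\wt O(1/\eps)$ bounds of Flammia and O'Donnell do not extend to product measurements, which confirms their prediction for tomography. The loss is only additive, however, and since $K\le r^k$ it is bounded independently of the dimension. The reason is a threshold for finding the support. Local measurements, with one-way communication on each copy, can confine the state to $O(K)$ dimensions at the $1/\eps$ rate. They cannot confine it to a small constant times $K$ dimensions at that rate.
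\end{abstract}

\section{Introduction}

In quantum state tomography, an algorithm measures $n$ copies of an unknown state $\rho\in\C^{d\times d}$ of rank at most $r$ and outputs an estimate $\wh\rho$. Flammia and O'Donnell~\cite{FO24} showed that $n$ can scale as $\wt O(1/\eps)$ even when the error $\eps$ is measured by relative entropy or by Bures $\chi^2$-divergence. Their algorithm can measure one copy at a time. But it must project onto estimated eigenspaces of $\rho$, and for a composite system these projections are usually entangled.

Among their open problems is the model of \emph{product measurements}, in which every POVM element is a tensor product over the subsystems. They predicted that $\chi^2$-tomography is strictly harder in this model~\cite[Sec.~5]{FO24}. The goal of this paper is to find how much harder it is. For any fixed number of subsystems we give the answer up to constant factors, as a function of the rank, the local dimensions, and the accuracy.

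\subsection{Different measurement models, and prior work}

With \emph{collective} measurements, $\wt O(r^{.5}d^{1.5}/\eps)$ copies suffice for $\chi^2$-divergence~\cite{FO24}. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW26} removed the logarithms, and a matching lower bound is reported in~\cite[Sec.~10.30.65]{Sen26}.

With \emph{nonadaptive single-copy} measurements, $O(r^2d/\eps^2)$ copies suffice for trace distance $\eps$~\cite{KRT17,GKKT20}, and therefore for infidelity $\eps$. Even for infidelity this is optimal up to a logarithm~\cite{HHJWY17}. \emph{Adaptivity} lowers the cost to $\wt O(r^2d/\eps)$ for infidelity~\cite{CHLLS23,FO24} and relative entropy~\cite{FO24}, and gives $\wt O(r^{1.5}d^{1.5}/\eps)$ for $\chi^2$-divergence~\cite{FO24}. The adaptive trace distance lower bound of Nayak and Zhou~\cite{NZ26} implies that $\Omega(r^2d/\eps)$ copies are needed for infidelity. The case $r=d$ is also covered by~\cite{CHLLS23,KLMR26}.

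Work on \emph{product} measurements has concentrated on many qubits measured in Pauli bases. Nearly tight bounds are known there for mixed states in trace distance~\cite{ADLY25}, and Grewal, Gupta, He, Sen, and Singhal~\cite{GGHSS26} learn pure states to infidelity $\eps$ with $\wt O(d/\eps)$ copies. Neither task requires learning small eigenvalues to small relative error, which is the main difficulty with the stronger losses.

The closest earlier result on that difficulty is due to Tsang~\cite{Tsa11}. He showed that for weak thermal light of intensity $\alpha$ shared by two telescopes, local measurements have Fisher information $O(\alpha^2)$ about the mutual coherence, whereas nonlocal ones achieve order $\alpha$. His example yields an $\Omega(1/\eps^2)$ bound for two qubits, which we recall in Section~\ref{sec:qubits}. In the other direction, for a fixed number of parties, standard shadow estimators~\cite{GKKT20,HKP20} achieve infidelity $\eps$ with $O(r^2d/\eps^2)$ product measurements. These two bounds are a factor of $r^2d$ apart.

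\subsection{Our results}

Throughout, $\rho$ is a state of rank at most $r\le d$ on $\C^{d_1}\otimes\cdots\otimes\C^{d_k}$, where $k\ge2$ and all $d_i\ge2$. We put
\[
d=\prod_{i=1}^k d_i,\qquad K=\prod_{i=1}^k\min\{r,d_i\},\qquad\text{so that}\quad r\le K\le\min\{d,r^k\}.
\]
\emph{Constants in asymptotic notation may depend on $k$, and on nothing else.} Algorithms measure one copy at a time and may choose each measurement using all earlier outcomes. We count copies and do not bound classical running time.

\begin{theorem}\label{thm:main}
Let $2\le r\le d$ and $0<\eps\le10^{-4}$. The copy complexity of tomography with product measurements is
\begin{align}
\Theta\bigl(r^{1.5}d^{1.5}/\eps+rK^2/\eps^2\bigr)&\quad\text{for Bures $\chi^2$-divergence }\eps,\label{eq:mainchi}\\
\Theta\bigl(r^{2}d/\eps+r^2K/\eps^2\bigr)&\quad\text{for infidelity }\eps.\label{eq:mainfid}
\end{align}
The algorithms succeed with probability at least $.99$. They use one-way local measurements (Definition~\ref{def:model}) and $O(\log(d/\eps))$ rounds of adaptivity. The lower bounds hold for success probability $2/3$ and for all separable measurements. Their first terms hold for all single-copy measurements.
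\end{theorem}

The main content is the second term of each formula, together with the fact that no further cost arises. As noted above, the lower bound $\Omega(r^2d/\eps)$ was already known.

\begin{corollary}\label{cor:KL}
Under the same assumptions, the copy complexity for relative entropy $\eps$ is given by~\eqref{eq:mainfid} up to a factor of $O(\log^2(d/\eps))$.
\end{corollary}

\begin{corollary}
For two parties, each of dimension at least $r\ge2$, and $\eps\le10^{-4}$, the copy complexities are $\Theta(r^{1.5}d^{1.5}/\eps+r^5/\eps^2)$ for $\chi^2$-divergence and $\Theta(r^2d/\eps+r^4/\eps^2)$ for infidelity.
\end{corollary}

\begin{corollary}\label{cor:high}
If $r\ge\max_i d_i$ and $\eps\le10^{-4}$, the copy complexities are $\Theta(rd^2/\eps^2)$ for $\chi^2$-divergence and $\Theta(r^2d/\eps^2)$ for infidelity, and nonadaptive product measurements attain them. With no rank promise, both are $\Theta(d^3/\eps^2)$.
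\end{corollary}

\begin{remark}
When $K/d\le\eps\le10^{-4}$, local measurements are optimal for infidelity among \emph{all} single-copy measurements, up to a constant factor. For bounded rank, this range extends down to $\eps$ of order $1/d$. For $\chi^2$-divergence the corresponding threshold is $K^2/(r^{.5}d^{1.5})$, which can exceed $1$. So for this loss, locality can be expensive even at constant accuracy. For example, if $k=2$, $r=d_1=d_2$, and $\eps=10^{-4}$, then product measurements need $\Theta(d^{2.5})$ copies, while the single-copy algorithm of~\cite{FO24} uses $\wt O(d^{2.25})$.
\end{remark}

\begin{remark}
The main theorem of~\cite{FO24} converts any Frobenius-norm estimator into a $\chi^2$ estimator with $\wt O(1/\eps)$ scaling, and it preserves the single-copy property. Product measurements achieve expected Frobenius-squared error $O(d^2/n)$; see Remark~\ref{rem:frob}. By Corollary~\ref{cor:high}, no such conversion can preserve the product property.
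\end{remark}

\begin{remark}
The assumption $r\ge2$ is needed. For pure states the $1/\eps^2$ terms are absent; see Remark~\ref{rem:pure}.
\end{remark}

The following theorem explains the parameter $K$. Its first half is the main step of the algorithm.

\begin{theorem}\label{thm:localize}
There are constants $C,c>0$, depending only on $k$, such that the following holds. Consider the task of outputting a projector $W$ with $\|(I-W)\rho(I-W)\|\le\gamma$ in operator norm, where $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If $W$ may have rank up to $CK$, then one-way local measurements on $O(rd/\gamma)$ copies succeed with probability $.995$, using $O(\log(d/\gamma))$ rounds of adaptivity.
\item[(b)] If $W$ must have rank at most $cK$, and $\gamma\le1/(800r)$, then separable measurements need $\Omega(K/\gamma^2)$ copies to succeed with probability $2/3$.
\end{enumerate}
\end{theorem}

\section{Basic results on divergences and measurements}

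\begin{notation}
We write $|v|$ for Euclidean norm, and $\|X\|$, $\|X\|_\Fro$, $\|X\|_1$ for the operator, Frobenius, and trace norms. A subspace is identified with its orthogonal projector, and $W^\perp=I-W$.
\end{notation}

\subsection{Quantum distances and divergences}

For positive semidefinite (PSD) matrices $A,B$, the \emph{Bures distance} is
\[
\DB(A,B)=\min\{\|X-Y\|_\Fro: XX^\dagger=A,\ YY^\dagger=B\}.
\]
It is a metric, and $\DB^2(A,B)=\tr A+\tr B-2\|\sqrt A\sqrt B\|_1$; see~\cite{BJL19}. The Powers--St{\o}rmer inequality gives $\DB^2(A,B)\le\|A-B\|_1$. The \emph{infidelity} of two states is $\frac12\DB^2$.

The \emph{Bures $\chi^2$-divergence} $\Dchi{\rho}{\sigma}$ is the supremum, over measurements, of the classical $\chi^2$-divergence of the outcome distributions. In particular, if it is at most $\eps$, then every projector $P$ satisfies
\begin{equation}\label{eq:test}
(\tr\rho P-\tr\sigma P)^2\le\eps\tr\sigma P .
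\end{equation}
For $\sigma\succ0$ with eigenvalues $q_i$, and Hermitian $X$ written in an eigenbasis of $\sigma$, define a norm by
\begin{equation}\label{eq:var}
\|X\|_\sigma^2=\sum_{i,j}\frac{2|X_{ij}|^2}{q_i+q_j}=\max_{M=M^\dagger}\bigl\{2\tr(XM)-\tr(\sigma M^2)\bigr\}.
\end{equation}
The second equality follows by optimizing each entry of $M$. For states with $\sigma\succ0$ we have $\Dchi{\rho}{\sigma}=\|\rho-\sigma\|_\sigma^2$.

\begin{fact}[{\cite[Secs.~2.2, 2.3]{FO24}}]\label{fact:FO}
Both $\Dchi\rho\sigma$ and the relative entropy $\mathrm S(\rho\,\|\,\sigma)$ are at least $\DB^2(\rho,\sigma)$. If $\rho$ and $\sigma$ have infidelity at most $\eps\le1/2$, then $\sigma'=(1-2\eps)\sigma+2\eps I/d$ satisfies $\mathrm S(\rho\,\|\,\sigma')\le16\eps(2+\ln(d/2\eps))$.
\end{fact}

This fact and Theorem~\ref{thm:main} together give Corollary~\ref{cor:KL}.

\begin{lemma}\label{lem:chi}
Let $\Sigma\succ0$, not necessarily of trace $1$.
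\begin{enumerate}
\item[(a)] If $\Sigma\succeq\lambda W$ for a projector $W$ and $\lambda>0$, and $X=WXW$, then $\|X\|_\Sigma^2\le\|X\|_\Fro^2/\lambda$.
\item[(b)] If $GG^\dagger\preceq a\Sigma$, then $\|GJ^\dagger+JG^\dagger\|_\Sigma^2\le4a\|J\|_\Fro^2$.
\item[(c)] If $0\preceq X\preceq\Sigma$, then $\|X\|_\Sigma^2\le\tr X$.
\item[(d)] For every state $\rho$, we have $\Dchi{\rho}{\Sigma/\tr\Sigma}\le(\tr\Sigma)\|\rho-\Sigma\|_\Sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three parts use the maximum in~\eqref{eq:var}. For (a), use $\tr(\Sigma M^2)\ge\lambda\|WMW\|_\Fro^2$ and $\tr(XM)\le\|X\|_\Fro\|WMW\|_\Fro$. For (b), put $u^2=\tr(\Sigma M^2)$. Then $\|MG\|_\Fro\le\sqrt a\,u$, so the objective is at most $4\sqrt a\|J\|_\Fro u-u^2\le4a\|J\|_\Fro^2$. For (c), the objective is at most $\tr X-\tr(X(I-M)^2)$.

For (d), write $\Sigma=a\sigma$ with $\sigma$ a state. In the inner product associated with $\|\cdot\|_\sigma$, the matrix $\sigma$ is orthogonal to every traceless Hermitian matrix. Hence $\|\rho-\sigma\|_\sigma^2\le\|\rho-a\sigma\|_\sigma^2=a\|\rho-\Sigma\|_\Sigma^2$.
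\end{proof}

\subsection{Product measurements}

\begin{definition}\label{def:model}
A measurement on one copy is \emph{product} if each POVM element is a tensor product over the $k$ parties. It is \emph{separable} if each element is a sum of PSD tensor products. For continuous outcomes, these conditions refer to the POVM's density. A measurement is \emph{one-way local} if $k-1$ parties measure their own systems independently and send their outcomes to the remaining party, who then chooses a measurement of its system. The remaining party may differ from copy to copy.
\end{definition}

One-way local measurements are product, and product measurements are separable. Refining a POVM can only help an algorithm. So in lower bounds we describe a measurement by a measure $\nu$ on unit vectors with $\int vv^\dagger\,d\nu(v)=I$. The outcome $v$ has density $v^\dagger\rho v$ with respect to $\nu$. For a separable measurement, $\nu$ is supported on product vectors.

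Our basic estimator is a local classical shadow combined with median-of-means, as in~\cite{HKP20}. For the rest of this subsection we allow $k=1$.

\begin{definition}
Let $\xi\succeq0$ have trace at most $1$. Let $g_i\in\C^{d_i}$ be independent standard complex Gaussian vectors, so $\E g_ig_i^\dagger=I$, and put $g=g_1\otimes\cdots\otimes g_k$. A \emph{Gaussian sample} of $\xi$ takes the value $(g_1,\dots,g_k)$ with density $g^\dagger\xi g$ relative to the Gaussian measure. With the remaining probability $1-\tr\xi$, it takes the value $\bot$.
\end{definition}

If each party measures with the POVM of density $g_ig_i^\dagger$, the result is a Gaussian sample of $\rho$.

\begin{lemma}\label{lem:shadow}
Let $W$ be a known subspace of dimension at most $w$, where $w\ge1$, and suppose $\tr\xi\le\tau$. From $O(\lceil\tau/\beta^2\rceil(w+\ln(1/\delta)))$ independent Gaussian samples of $\xi$, one can compute a Hermitian $Y$ that satisfies $\|Y-W\xi W\|\le\beta$ except with probability at most $\delta$.
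\end{lemma}

\begin{proof}
Let $Z=\bigotimes_i(g_ig_i^\dagger-I)$, and let $Z=0$ on outcome $\bot$. Under the Gaussian measure, all matrices $A,B$ satisfy
\[
\E[(g^\dagger Ag)Z]=A,\qquad \E[\tr(AZ)\tr(BZ)]=\tr(AB).
\]
For $k=1$ this is Wick's formula, and the general case follows by linearity. The first identity says that $Z$ has mean $\xi$ under the sampling distribution.

Gaussian hypercontractivity~\cite[Ch.~5]{Jan97} states that a polynomial $f$ of degree $e$ has $\|f\|_{L^4}^2\le3^e\|f\|_{L^2}^2$. For Hermitian $M$, this gives $\|\tr(MZ)\|_{L^4}^2\le9^k\|M\|_\Fro^2$. Applied to $g^\dagger v$ for each eigenvector $v$ of $\xi$, it gives $\|g^\dagger\xi g\|_{L^2}\le3^k\tau$. By Cauchy--Schwarz, under the sampling distribution,
\begin{equation}\label{eq:variance}
\E[\tr(MZ)^2]\le27^k\,\tau\,\|M\|_\Fro^2 .
\end{equation}

Take a $\frac14$-net of the unit sphere of $W$, of size at most $9^{2w}$. Split the samples into $O(w+\ln(1/\delta))$ groups of size $O(\lceil\tau/\beta^2\rceil)$. By~\eqref{eq:variance} and a union bound, except with probability $\delta$, the median of the group means of $u^\dagger Zu$ is within $\beta/4$ of $u^\dagger\xi u$ for every net point $u$. Output any Hermitian $Y=WYW$ for which each $u^\dagger Yu$ is within $\beta/4$ of its median; $W\xi W$ is one such matrix. The quadratic form of $Y-W\xi W$ is then at most $\beta/2$ in absolute value on the net, so its operator norm is at most $\beta$.
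\end{proof}

\begin{remark}\label{rem:frob}
Summing~\eqref{eq:variance} over an orthonormal basis of Hermitian matrices shows that the average of $n$ samples of $Z$ has expected Frobenius-squared error at most $27^kd^2/n$.
\end{remark}

\section{Lower bounds}

This section is organized as follows.
\begin{itemize}
\item Section~\ref{sec:qubits} treats two qubits. This gives the $1/\eps^2$ terms when $K$ is bounded.
\item Section~\ref{sec:mask} constructs a state of rank at most $r/2$ that, to product measurements, acts as white noise on $\Omega(K)$ dimensions of its own kernel.
\item Section~\ref{sec:info} hides a faint random state in those dimensions and bounds the information obtainable about it.
\item Section~\ref{sec:lowerconclude} shows that tomography must locate the hidden state.
\end{itemize}

\subsection{Two qubits}\label{sec:qubits}

The following is Tsang's example~\cite{Tsa11}, recast as a testing problem.

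\begin{proposition}\label{prop:qubits}
For $r\ge2$ and $\eps\le1/10$, separable measurements need at least $1/(450\eps^2)$ copies to achieve infidelity $\eps$ with probability $2/3$.
\end{proposition}

\begin{proof}
By a local embedding, we may assume that the system is two qubits. Put $\alpha=5\eps$, $\psi_\pm=(|01\rangle\pm|10\rangle)/\sqrt2$, and
\[
\rho_\pm=(1-\alpha)|00\rangle\langle00|+\alpha\,\psi_\pm\psi_\pm^\dagger .
\]
Then $\DB(\rho_+,\rho_-)=\sqrt{2\alpha}>2\sqrt{2\eps}$, so a successful estimate identifies the sign.

The outcome $a\otimes b$ has density $p_\pm=(1-\alpha)|a_0b_0|^2+\frac\alpha2|a_0b_1\pm a_1b_0|^2$. Thus $|p_+-p_-|\le2\alpha|a_0b_0||a_1b_1|$ and $(\sqrt{p_+}+\sqrt{p_-})^2\ge2|a_0b_0|^2$. It follows that
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\,d\nu\le2\alpha^2\int|a_1b_1|^2\,d\nu=2\alpha^2 .
\]
So every separable measurement has Bhattacharyya coefficient at least $1-\alpha^2$. By induction, two adaptive transcripts of length $n$ have coefficient at least $(1-\alpha^2)^n\ge1-n\alpha^2$. Their total variation distance is therefore at most $\sqrt{2n\alpha^2}$, and it must be at least $1/3$.
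\end{proof}

\subsection{Masking a large subspace with a low-rank state}\label{sec:mask}

\begin{definition}
Let $T$ be an $h$-dimensional subspace of the kernel of a state $\mu$. We say that $\mu$ \emph{masks} $T$ if $v^\dagger\mu v\ge|Tv|^2/(18h)$ for every product vector $v$.
\end{definition}

We start from approximate randomization~\cite{HLSW04}, using the net argument of Aubrun~\cite{Aub09}.

\begin{lemma}\label{lem:random}
There is an integer $C_1$, depending only on $k$, such that the following holds. For all $m_1,\dots,m_k\ge1$, with product $h$, some state $\mu'$ on $\bigotimes_i\C^{m_i}$ has rank at most $C_1\sum_im_i$ and satisfies $v^\dagger\mu'v\ge|v|^2/(3h)$ for all product vectors $v$.
\end{lemma}

\begin{proof}
Put $R=C_1\sum_im_i$ and $A=\frac1R\sum_{l=1}^Rz_lz_l^\dagger$, where the $z_l\in\C^h$ are independent standard complex Gaussians. For a unit vector $v$, the number $v^\dagger Av$ is an average of $R$ standard exponential variables. It differs from $1$ by more than $1/4$ with probability at most $2e^{-R/40}$. Take a $\frac1{4k}$-net of each local unit sphere. There are at most $(1+8k)^{2\sum_im_i}$ products of net points. So for large $C_1$ we can fix $A$ with $|v^\dagger(A-I)v|\le1/4$ on all of them.

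Let $M$ be the maximum of $|v^\dagger(A-I)v|$ over all unit product vectors. When all factors but one are fixed, $A-I$ induces a Hermitian form of norm at most $M$ on the last factor. Moving that factor to a nearest net point therefore changes the value by at most $2M/(4k)$. Doing this $k$ times gives $M\le1/4+M/2$, so $M\le1/2$. Summing over a product basis gives $\tr A\le3h/2$. Take $\mu'=A/\tr A$.
\end{proof}

When the dimensions are unbalanced, $\mu'$ may have no kernel. We create one with a pair of qubits.

\begin{proposition}\label{prop:mask}
There is a constant $K_0$, depending only on $k$, such that if $K\ge K_0$, then some state $\mu$ of rank at most $r/2$ masks a subspace $T$ whose dimension $h$ satisfies $h\ge2$ and $h=\Omega(K)$.
\end{proposition}

\begin{proof}
Let $m_i=\min\{\lfloor d_i/2\rfloor,\lfloor r/(6kC_1)\rfloor\}$. Since $r\ge K^{1/k}$, a large $K_0$ ensures that $m_i=\Omega(\min\{r,d_i\})$, and that $h=\prod_im_i=\Omega(K)$ is at least $2$. Identify a subspace of party $i$'s system with $\C^2\otimes\C^{m_i}$ for $i=1,2$, and with $\C^{m_i}$ for $i>2$. Let $\Pi_{\rm sym}$ project onto the symmetric subspace of the two qubits, and let $\mu'$ be as in Lemma~\ref{lem:random}. Define
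\[
\mu=\tfrac13\Pi_{\rm sym}\otimes\mu',\qquad T=\psi_-\psi_-^\dagger\otimes I_h .
\]
Then $\mu T=0$ and $\rank\mu\le3C_1\sum_im_i\le r/2$.

Let $v=\bigotimes_iv_i$. Projecting each $v_i$ onto the chosen local subspace changes neither $v^\dagger\mu v$ nor $Tv$. By homogeneity, we may then assume that each $v_i$ is a unit vector in that subspace. Let $A_1,A_2$ be the qubit marginals of $v_1,v_2$. We have $\frac13\Pi_{\rm sym}=\E_u[uu^\dagger\otimes uu^\dagger]$ for a uniformly random unit vector $u\in\C^2$. Contracting both qubits of $v$ with $u$ leaves a product vector of squared norm $(u^\dagger A_1u)(u^\dagger A_2u)$. Hence
\[
v^\dagger\mu v\ge\frac1{3h}\E_u[(u^\dagger A_1u)(u^\dagger A_2u)]=\frac1{3h}\cdot\frac{1+\tr(A_1A_2)}6\ge\frac{|Tv|^2}{18h}.\qedhere
\]
\end{proof}

\subsection{The central information bound}\label{sec:info}

Let $\mu$ be any state, and let $T$ be a subspace of its kernel, of dimension $h\ge2$. Fix an integer $1\le s\le h/2$ and a weight $0<\alpha\le1/2$. Let $G:\C^s\to T$ be uniformly random subject to $\|G\|_\Fro=1$, and define
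\[
\rho_G=(1-\alpha)\mu+\alpha\,GG^\dagger .
\]
This state has rank at most $\rank\mu+s$. We say that a subspace $L\subseteq T$ \emph{avoids} $G$ if $\dim L\ge h/2$ and $\|LG\|_\Fro^2\le1/400$.

\begin{proposition}\label{prop:info}
Suppose an adaptive single-copy algorithm, given $n$ copies of $\rho_G$, outputs a subspace avoiding $G$ with probability at least $2/3$. Then $n\ge hs^2/(2\alpha)$. If $\mu$ masks $T$ and the measurements are separable, then also $n\ge hs^2/(72\alpha^2)$.
\end{proposition}

We compare mutual information with Fisher information through a log-Sobolev inequality. This method is from~\cite{ALPC19} and was applied to tomography in~\cite{KLMR26}. We use the inequality of Mueller and Weissler~\cite{MW82}: for a smooth $f\ge0$ on the unit sphere of $\R^N$ with the uniform measure,
\begin{equation}\label{eq:lsi}
\E[f\ln f]-\E[f]\ln\E[f]\le\frac1{2(N-1)}\E\bigl[|\nabla f|^2/f\bigr].
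\end{equation}
Here $\nabla$ is the spherical gradient. It vanishes wherever $f$ does, and we set $0/0=0$.

\begin{proof}
Let $\mathcal I$ be the mutual information between $G$ and the transcript, including the algorithm's random coins.

\emph{Information needed.} Fix $L\subseteq T$ with $\dim L\ge h/2$. In any orthonormal bases, the squared moduli of the $hs$ entries of $G$ are distributed as the spacings of $hs-1$ uniform points in $[0,1]$. The quantity $\|LG\|_\Fro^2$ is a sum of $s\dim L$ of them. For the first $s\dim L$ spacings to sum to at most $1/400$, at least $hs/2$ of the points must lie in $[0,1/400]$. So $L$ avoids $G$ with probability at most $2^{hs}400^{-hs/2}=10^{-hs}$. Apply data processing to the success event, comparing the joint law with the product of its marginals. Since $hs\ge2$, we get
\begin{equation}\label{eq:fano}
\mathcal I\ge\tfrac23\,hs\ln10-\ln2\ge hs .
\end{equation}

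\emph{One measurement.} The outcome $v$ has density $p_G(v)=(1-\alpha)v^\dagger\mu v+\alpha|G^\dagger v|^2$. Its Euclidean gradient in $G$ is $2\alpha Tvv^\dagger G$, so
\[
|\nabla p_G(v)|^2\le4\alpha^2|Tv|^2|G^\dagger v|^2 .
\]
Note that $\int|Tv|^2d\nu=h$ and $\int|G^\dagger v|^2d\nu=1$. We always have $p_G(v)\ge\alpha|G^\dagger v|^2$. In the masked, separable case we also have $p_G(v)\ge|Tv|^2/(36h)$. Hence, for every $G$ and every allowed measurement,
\begin{equation}\label{eq:fisher}
\int\frac{|\nabla p_G(v)|^2}{p_G(v)}\,d\nu(v)\le J,\qquad
J=\begin{cases}4\alpha h&\text{in general},\\ 144\alpha^2h&\text{in the masked, separable case.}\end{cases}
\end{equation}

\emph{The transcript.} Condition on the coins, which are independent of $G$. The outcomes $v^{(1)},\dots,v^{(n)}$ have density $P_G=\prod_tp_G(v^{(t)})$ with respect to the measure $d\nu_1(v^{(1)})\,d\nu_2(v^{(2)}\mid v^{(1)})\cdots$, which does not depend on $G$. For fixed $G$, the scores $\nabla\ln p_G(v^{(t)})$ are martingale differences, because $\int\nabla p_G\,d\nu_t=0$. So~\eqref{eq:fisher} gives $\int|\nabla P_G|^2/P_G\le nJ$.

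Now apply~\eqref{eq:lsi}, with $N=2hs$, to the polynomial $G\mapsto P_G$ for each transcript, and integrate over transcripts. The left side becomes the mutual information. Averaging over the coins,
\[
\mathcal I\le\frac{nJ}{2(2hs-1)}\le\frac{nJ}{2hs}.
\]
With~\eqref{eq:fano} this gives $n\ge2h^2s^2/J$, which is the claim in both cases.
\end{proof}

\subsection{Conclusions from the information bound}\label{sec:lowerconclude}

\begin{lemma}\label{lem:avoid}
Given a state $\wh\rho$, view $T\wh\rho T$ as an operator on $T$. Let $L$ be spanned by eigenvectors for its $\lceil h/2\rceil$ smallest eigenvalues.
\begin{enumerate}
\item[(a)] If $\rho_G$ and $\wh\rho$ have infidelity at most $\eps$, then $\alpha\|LG\|_\Fro^2\le8\eps$.
\item[(b)] If $\Dchi{\rho_G}{\wh\rho}\le\eps$ and $\alpha\le\eps$, then $\alpha\|LG\|_\Fro^2\le9\eps\sqrt{s/h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $\rho_G=XX^\dagger$ and $\wh\rho=YY^\dagger$ with $\|X-Y\|_\Fro^2\le2\eps$. The matrix $TX$ has rank at most $s\le\lfloor h/2\rfloor$. By the Eckart--Young theorem, $\|LY\|_\Fro\le\|TY-TX\|_\Fro\le\sqrt{2\eps}$. Therefore $\alpha\|LG\|_\Fro^2=\|LX\|_\Fro^2\le8\eps$.

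For (b), applying~\eqref{eq:test} to $T$ gives $\tr\wh\rho T\le2\alpha+\eps\le3\eps$. Hence $\|L\wh\rho L\|\le6\eps/h$. Let $P$ be the range of $LG$, which has dimension at most $s$. Then $q=\tr\wh\rho P\le6\eps s/h$, while $\tr\rho_GP=\alpha\|LG\|_\Fro^2$. By~\eqref{eq:test}, the latter is at most $q+\sqrt{\eps q}\le9\eps\sqrt{s/h}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For infidelity, take $\alpha=3200\eps\le1/2$. For $\chi^2$-divergence, take $\alpha=3600\eps\sqrt{s/h}$ if this is at most $\eps$. Otherwise $s/h=\Omega(1)$, and we take $\alpha=3200\eps$ and use Fact~\ref{fact:FO} to pass to infidelity. Either way, $\alpha=O(\eps\sqrt{s/h})$ for $\chi^2$-divergence.

In every case, Lemma~\ref{lem:avoid} turns a successful estimate into a subspace avoiding $G$. Provided $\rank\mu+s\le r$, Proposition~\ref{prop:info} gives these lower bounds:
\[
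\begin{array}{l|cc}
&\text{infidelity}&\chi^2\text{-divergence}\\ \hline
\text{all single-copy measurements}&\Omega(s^2h/\eps)&\Omega(s^{1.5}h^{1.5}/\eps)\\
\text{separable measurements, $\mu$ masks $T$}&\Omega(s^2h/\eps^2)&\Omega(sh^2/\eps^2)
\end{array}
\]
For the first terms of~\eqref{eq:mainchi} and~\eqref{eq:mainfid}, let $\mu$ be pure and let $T$ be its kernel. Then $h=d-1$. We take $s=\min\{r-1,\lfloor h/2\rfloor\}$, which is at least $r/4$ because $d\ge4$.

For the second terms, first suppose $K\ge K_0$. Take $\mu,T$ from Proposition~\ref{prop:mask}, and $s=\min\{\lfloor r/2\rfloor,\lfloor h/2\rfloor\}$. Then $h=\Omega(K)$, and $s=\Omega(r)$ because $K\ge r$. If instead $K<K_0$, then $r$ and $K$ are both bounded, and Proposition~\ref{prop:qubits} with Fact~\ref{fact:FO} suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:localize}(b)]
Choose $c<1/K_0$. If $K<K_0$, then $W$ must be $0$, and the task is impossible because $\|\rho\|\ge1/r$. Otherwise, use $\mu,T,s$ from the preceding paragraph, with $c$ small enough that $cK\le h/2$. Put $\alpha=400r\gamma\le1/2$. For a successful $W$, the subspace $L=T\cap W^\perp$ has dimension at least $h/2$, and $\alpha\|LG\|_\Fro^2\le\tr\rho_GW^\perp\le r\gamma$. So $L$ avoids $G$, and $n\ge hs^2/(72\alpha^2)=\Omega(K/\gamma^2)$.
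\end{proof}

\section{A matching algorithm}

\subsection{The plan: learning supports line by line}

Adaptive tomography achieves the $1/\eps$ rate by suppressing the large eigenvalues of $\rho$ before measuring the small ones. Section~\ref{sec:mask} shows that local measurements cannot always do this for $\rho$ itself. They can do it for a conditional state. Once all parties but one have measured, the last party holds a state of rank at most $r$ and may measure it in any way. Examining such conditional states is familiar from pure-state certification~\cite{HPS24} and pure-state tomography~\cite{GGHSS26}.

Think of a vector in the tensor product as a $k$-dimensional array. The support of a conditional state is a subspace of dimension at most $r$, and it constrains one axis-parallel line of the array. These constraints need not determine the support of $\rho$. We will show, however, that they leave only $O(K)$ dimensions free, even when they are enforced only approximately. On those dimensions we use Lemma~\ref{lem:shadow} at the $1/\eps^2$ rate.

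\subsection{Finding a support with one party}

A \emph{subnormalized copy} of $\xi$ is a system in state $\xi/\tr\xi$ with probability $\tr\xi$, and a flag $\bot$ otherwise. The next lemma is a version of the multiscale refinement in~\cite{CHLLS23,FO24}. To avoid logarithmic losses, it uses recursive preconditioning in the style of~\cite{KLSU19} and a selection rule in the style of Lepski~\cite{Lep91}.

\begin{lemma}\label{lem:oneparty}
Let $\xi\succeq0$ act on $\C^m$, with rank at most $r$ and trace at most $1$, and let $0<\gamma\le1$. Measuring $O(rm/\gamma)$ subnormalized copies one at a time, one can find a projector $P$ of rank at most $r$ with $\E\|P^\perp\xi P^\perp\|\le\gamma$. The algorithm has $O(\log(2/\gamma))$ rounds, whose lengths depend only on $r,m,\gamma$.
\end{lemma}

\begin{proof}
Put $\gamma_t=2^{-t}$ and $t^*=\lceil\log_2(6/\gamma)\rceil$. The algorithm computes matrices $M_0,\dots,M_{t^*}$, aiming for
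\begin{equation}\label{eq:invariant}
\tfrac12(\xi+\gamma_tI)\preceq M_t\preceq\tfrac32(\xi+\gamma_tI).
\end{equation}
This holds for $M_0=I$. In round $t<t^*$, if $M_t\succeq\frac12\gamma_tI$ fails, the algorithm stops computing matrices and ignores its remaining copies. Otherwise $F=\sqrt{\gamma_t/2}\,M_t^{-1/2}$ is a contraction. The algorithm measures with the POVM that has density $Fgg^\dagger F$ relative to the Gaussian measure, reporting the leftover element $I-F^2$ as $\bot$. This produces Gaussian samples of $F\xi F$.

Suppose~\eqref{eq:invariant} holds at $t$. Then $\|F\xi F\|\le\gamma_t$, and so $\tr F\xi F\le r\gamma_t$. By Lemma~\ref{lem:shadow}, $O(r2^t(m+t^*-t))$ samples give a $Y$ with $\|Y-F\xi F\|\le\gamma_t/12$, except with probability $4^{t-t^*}$. Set $M_{t+1}=F^{-1}YF^{-1}+\gamma_{t+1}I$. When the estimate is accurate,
\[
\pm(M_{t+1}-\xi-\gamma_{t+1}I)\preceq\tfrac{\gamma_t}{12}F^{-2}=\tfrac16M_t\preceq\tfrac14(\xi+\gamma_tI)\preceq\tfrac12(\xi+\gamma_{t+1}I),
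\]
so~\eqref{eq:invariant} holds at $t+1$. The round lengths sum to $O(rm2^{t^*})=O(rm/\gamma)$.

Call a projector $P$ of rank at most $r$ \emph{$t$-consistent} if $M_0,\dots,M_t$ were computed and $P^\perp M_uP^\perp\preceq\frac32\gamma_uI$ for all $u\le t$. Every such projector is $0$-consistent. The algorithm outputs a $t$-consistent projector with $t$ as large as possible.

Let $t_0$ be the largest index such that~\eqref{eq:invariant} holds at $0,\dots,t_0$. The support of $\xi$ is $t_0$-consistent, so the output $P$ is too. Therefore $P^\perp\xi P^\perp\preceq2P^\perp M_{t_0}P^\perp\preceq3\gamma_{t_0}I$. For $t<t^*$ we have $\Pr[t_0=t]\le4^{t-t^*}$. Hence
\[
\E\|P^\perp\xi P^\perp\|\le3\gamma_{t^*}+3\sum_{t<t^*}4^{t-t^*}\gamma_t\le6\gamma_{t^*}\le\gamma.\qedhere
\]
\end{proof}

\subsection{The central dimension bound}

The first $k-1$ parties should not measure in orthonormal bases. For example, every row and column of a diagonal $m\times m$ matrix lies in a fixed one-dimensional space, yet the diagonal matrices have dimension $m$. We use redundant coordinates in which no vector is sparse.

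\begin{fact}[Kashin~\cite{Kas77}]
There is a universal constant $0<\kappa\le1$ such that, for every $m$, some linear isometry $V:\R^m\to\R^{2m}$ satisfies $\sum_x|(Vz)_x|\ge\kappa\sqrt{2m}\,|z|$ for all $z\in\R^m$.
\end{fact}

We regard $V$ as an isometry from $\C^m$ to $\C^{2m}$. Treating real and imaginary parts separately, every $y$ in its range satisfies
\begin{equation}\label{eq:kashin}
\sum_x\bigl(|\re y_x|+|\im y_x|\bigr)\ge\kappa\sqrt{2m}\,|y| .
\end{equation}
The next lemma says that a vector near an $r$-dimensional subspace of this range can be recovered from $O(r)$ random coordinates. The proof uses the small-ball method~\cite{KM15}. Put $b=3/\kappa$.

\begin{lemma}\label{lem:sample}
Let $S$ be a subspace of the range of $V$, with $\dim S\le r$. Let $0<p<1$ and $t\ge(8/(\kappa p))^2r$. Draw $x_1,\dots,x_t\in[2m]$ independently and uniformly. There is a linear map $\Lambda$ on $\C^{2m}$, determined by $S$ and the draws, such that $\Lambda y$ depends only on $y_{x_1},\dots,y_{x_t}$, and every fixed $y\in\C^{2m}$ satisfies
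\begin{equation}\label{eq:recover}
\E|\Lambda y|^2\le b^2|y|^2,\qquad \E|y-\Lambda y|^2\le4b^2|S^\perp y|^2+p|y|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define $Ry=\sqrt{2m/t}\,(y_{x_1},\dots,y_{x_t})$, so that $\E|Ry|^2=|y|^2$. Call the draw \emph{good} if $|Ry|\ge|y|/b$ for all $y\in S$. We first show that it is good with probability at least $1-p$.

Put $f_y(x)=\sqrt{2m}\,(|\re y_x|+|\im y_x|)$ and
\[
\Delta=\sup_{y\in S,\,|y|\le1}\Bigl(\E_xf_y(x)-\frac1t\sum_{l=1}^tf_y(x_l)\Bigr)\ge0 .
\]
We treat the real and imaginary parts separately, using two standard facts~\cite[Ch.~26]{SB14}. Symmetrization bounds the expected supremum by twice the corresponding Rademacher average. Contraction says that composing with a $1$-Lipschitz function, here the absolute value, does not increase a Rademacher average. With independent signs $\sigma_l$ and standard basis vectors $e_x$, they give
\[
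\E\Delta\le\frac{4\sqrt{2m}}t\,\E\Bigl|\sum_l\sigma_lSe_{x_l}\Bigr|\le\frac{4\sqrt{2m}}t\sqrt{\frac{t\,r}{2m}}=4\sqrt{r/t}.
\]
By Markov's inequality, $\Delta\le\kappa/2$ except with probability $p$. For a unit vector $y\in S$, we have $\E_xf_y(x)\ge\kappa$ by~\eqref{eq:kashin}, and $\frac1t\sum_lf_y(x_l)\le\sqrt2\,|Ry|$ by Cauchy--Schwarz. So $\Delta\le\kappa/2$ implies $|Ry|\ge\kappa/(2\sqrt2)\ge1/b$, and the draw is good.

For a good draw, let $\Lambda=(R|_S)^+R$. The pseudoinverse $(R|_S)^+$ has norm at most $b$, and $\Lambda$ fixes $S$ pointwise. For a bad draw, let $\Lambda=0$. In both cases $|\Lambda y|\le b|Ry|$, which gives the first bound. For a good draw, $y-\Lambda y=(I-\Lambda)S^\perp y$. So good draws contribute at most $(2+2b^2)|S^\perp y|^2$ to the second expectation, and bad draws contribute at most $p|y|^2$.
\end{proof}

Fix a Kashin isometry $V_i:\C^{d_i}\to\C^{2d_i}$ for each party, and let $f_{i,x}=V_i^\dagger e_x$. The operators $f_{i,x}f_{i,x}^\dagger$, for $x\in[2d_i]$, form a POVM. A \emph{line} $\ell$ in direction $j$ of the grid $\prod_i[2d_i]$ is specified by coordinates $(x_i)_{i\ne j}$. Associate to it the map
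\[
B_\ell=f_{1,x_1}^\dagger\otimes\cdots\otimes I_{d_j}\otimes\cdots\otimes f_{k,x_k}^\dagger\ :\ \bigotimes_i\C^{d_i}\to\C^{d_j}.
\]
There are $2^{k-1}d/d_j$ lines in direction $j$, and the operators $B_\ell^\dagger B_\ell$ for these lines sum to $I$.

\begin{theorem}\label{thm:lines}
There are constants $C\ge1$ and $c_0>0$, depending only on $k$, such that the following holds. For each line $\ell$, in each direction $j$, let $P_\ell$ be an arbitrary projector on $\C^{d_j}$ of rank at most $r$. Then
\[
H=\sum_\ell B_\ell^\dagger P_\ell^\perp B_\ell
\]
has at most $CK$ eigenvalues smaller than $c_0$.
\end{theorem}

The proof interpolates an array from a small subgrid, as one does for low-degree polynomials (see, e.g.,~\cite{PS94}). The differences here are that every line has its own subspace and that errors are Euclidean.

\begin{proof}
Set $c_0=1/(16kb^{2k})$, $p=1/(4k^2b^{2k})$, and $t=\lceil(8/(\kappa p))^2r\rceil$. Let $V=\bigotimes_iV_i$, an isometry into the space of arrays on the grid. Write $H=\sum_jH_j$ according to the direction of the line. If $\ell$ has direction $j$, then the restriction of the array $V\phi$ to $\ell$ is $V_jB_\ell\phi$. Its distance from the subspace $S_\ell=V_j(\operatorname{range}P_\ell)$ is $|P_\ell^\perp B_\ell\phi|$.

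We define independent random operators $\Lambda_1,\dots,\Lambda_k$ on arrays. If $2d_j\le t$, let $\Lambda_j=I$ and $X_j=[2d_j]$. Otherwise, draw $t$ coordinates from $[2d_j]$ and let $X_j$ be the set drawn. On each line $\ell$ in direction $j$, let $\Lambda_j$ act as the map of Lemma~\ref{lem:sample} for $S_\ell$. \emph{The same draw is used for all of these lines.} Summing~\eqref{eq:recover} over the lines shows that, for every fixed array $y$ and unit vector $\phi$,
\begin{equation}\label{eq:dirj}
\E|\Lambda_jy|^2\le b^2|y|^2,\qquad\E|(I-\Lambda_j)V\phi|^2\le4b^2\,\phi^\dagger H_j\phi+p .
\end{equation}
Let $\Lambda=\Lambda_1\Lambda_2\cdots\Lambda_k$.

\emph{The operator $\Lambda$ has small rank.} Let $\Pi_j$ set to zero all entries with $x_j\notin X_j$. Then $\Lambda_j=\Lambda_j\Pi_j$. For $i\ne j$, the operators $\Pi_i$ and $\Lambda_j$ commute, because $x_i$ is constant on each line in direction $j$. Hence $\Lambda=\Lambda\Pi_1\cdots\Pi_k$, and
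\[
\rank\Lambda\le K^*:=\prod_j\min\{t,2d_j\}=O(K).
\]

\emph{The operator $\Lambda$ approximately fixes the low eigenvectors.} Let $\phi$ be a unit vector with $\phi^\dagger H\phi<c_0$. We have $I-\Lambda=\sum_j\Lambda_1\cdots\Lambda_{j-1}(I-\Lambda_j)$. By Cauchy--Schwarz, independence, and~\eqref{eq:dirj},
\[
\E|(I-\Lambda)V\phi|^2\le k\sum_{j=1}^kb^{2(j-1)}\bigl(4b^2\phi^\dagger H_j\phi+p\bigr)\le kb^{2k}(4c_0+kp)=\tfrac12 .
\]

Now let $\phi_1,\dots,\phi_u$ be orthonormal eigenvectors of $H$ with eigenvalues below $c_0$. For some outcome of the draws, $\sum_a|V\phi_a-\Lambda V\phi_a|^2\le u/2$. On the other hand, the squared distances of $u$ orthonormal vectors from a subspace of dimension at most $K^*$ sum to at least $u-K^*$. Therefore $u\le2K^*$.
\end{proof}

\begin{remark}
The theorem also says how well a subspace can be verified locally. Given a subspace $S$ of dimension $r$, let $P_\ell$ be the range of $B_\ell S$. Then $H/k$ is the rejecting element of a one-way local test with a randomly chosen last party. This test never rejects a state in $S$, and its rejecting element is $\Omega(1)$ on all but $O(K)$ dimensions. The count is optimal for $K\ge K_0$: a separable test that never rejects the support of $\mu$ in Proposition~\ref{prop:mask} never rejects a state in $T$ either.
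\end{remark}

\subsection{Conclusions from the dimension bound}

\begin{proof}[Proof of Theorem~\ref{thm:localize}(a)]
Use a separate batch of copies for each direction $j$. On each copy, every party $i\ne j$ measures with the POVM $(f_{i,x}f_{i,x}^\dagger)_x$. The outcomes specify a line $\ell$ and leave party $j$ with the subnormalized state $\xi_\ell=B_\ell\rho B_\ell^\dagger$, which has rank at most $r$.

Party $j$ runs one instance of Lemma~\ref{lem:oneparty} for every line in direction $j$, all with accuracy
\[
\gamma'=\frac{c_0\gamma}{200k2^{k-1}}\cdot\frac{d_j}d .
\]
It gives its system to the instance for the observed line, and gives $\bot$ to all the others. Each instance thus receives one subnormalized copy of its own $\xi_\ell$ per copy of $\rho$. So a single batch of $O(rd_j/\gamma')=O(rd/\gamma)$ copies serves all of them, in $O(\log(d/\gamma))$ rounds. The instances are correlated, but by linearity of expectation their outputs satisfy
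\[
\E\sum_\ell\|P_\ell^\perp\xi_\ell P_\ell^\perp\|\le c_0\gamma/200,
\]
where the sum is over the lines in all directions. With probability at least $.995$, the sum is at most $c_0\gamma$.

Form $H$ from these projectors, and let $W$ be the span of its eigenvectors with eigenvalues below $c_0$. Theorem~\ref{thm:lines} gives $\rank W\le CK$. We have $W^\perp\preceq H/c_0$. Using $\|XX^\dagger\|=\|X^\dagger X\|$ twice,
\[
\|W^\perp\rho W^\perp\|=\|\sqrt\rho\,W^\perp\sqrt\rho\|\le\frac1{c_0}\sum_\ell\|\sqrt\rho\,B_\ell^\dagger P_\ell^\perp B_\ell\sqrt\rho\|=\frac1{c_0}\sum_\ell\|P_\ell^\perp\xi_\ell P_\ell^\perp\|\le\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $w=\min\{CK,d\}$, so that $r\le w\le d$. The algorithm has two phases, with parameters $\gamma,\beta\le1$ chosen below. First it finds $W$ by Theorem~\ref{thm:localize}(a). Then it applies Lemma~\ref{lem:shadow} to fresh copies, obtaining a $Y$ within $\beta$ of $A=W\rho W$ in operator norm. Both phases succeed with total probability at least $.99$, and the number of copies is
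\begin{equation}\label{eq:cost}
O(rd/\gamma+w/\beta^2).
\end{equation}
Assume that they succeed. Choose a PSD matrix $\wh A$ supported on $W$, with rank at most $r$, trace at most $1$, and $\|\wh A-Y\|\le\beta$. The matrix $A$ shows that one exists. Then $A-\wh A$ has rank at most $2r$ and norm at most $2\beta$. Similarly, $W^\perp\rho W^\perp$ has rank at most $r$ and norm at most $\gamma$.

\emph{Infidelity.} Take $\gamma=\beta=\eps/(18r)$ and output $\wh\rho=\wh A/\tr\wh A$. We have $\DB^2(\rho,A)\le\|W^\perp\sqrt\rho\|_\Fro^2\le r\gamma$ and $\DB^2(A,\wh A)\le\|A-\wh A\|_1\le4r\beta$. Also $\DB(\wh A,\wh\rho)\le|1-(\tr\wh A)^{1/2}|\le\DB(\rho,\wh A)$. Hence
\[
\DB(\rho,\wh\rho)\le2\bigl(\sqrt{r\gamma}+2\sqrt{r\beta}\bigr)=\sqrt{2\eps}.
\]
The infidelity is at most $\eps$, and~\eqref{eq:cost} is $O(r^2d/\eps+r^2K/\eps^2)$.

\emph{$\chi^2$-divergence.} Take $\eta=\eps/152$, $\gamma=\eta/\sqrt{rd}$, and $\beta=\eta/\sqrt{rw}$. We smooth the estimate more heavily on $W$, where it is less accurate:
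\[
X=\frac\eta wW+\frac\eta dI,\qquad\Sigma=\wh A+X,\qquad\wh\rho=\Sigma/\tr\Sigma .
\]
Decompose
\[
\rho-\Sigma=(A-\wh A)+W^\perp\rho W^\perp+(W\rho W^\perp+W^\perp\rho W)-X .
\]
Parts (a) and (c) of Lemma~\ref{lem:chi} give
\[
\|A-\wh A\|_\Sigma^2\le8r\beta^2\cdot\frac w\eta=8\eta,\qquad
\|W^\perp\rho W^\perp\|_\Sigma^2\le r\gamma^2\cdot\frac d\eta=\eta,\qquad
\|X\|_\Sigma^2\le2\eta .
\]
For the cross term, note that $A\preceq\wh A+2\beta W\preceq2\sqrt{w/r}\,\Sigma$. Part (b), with $G=W\sqrt\rho$ and $J=W^\perp\sqrt\rho$, gives
\[
\|W\rho W^\perp+W^\perp\rho W\|_\Sigma^2\le8\sqrt{w/r}\cdot r\gamma=8\eta\sqrt{w/d}\le8\eta .
\]
So $\|\rho-\Sigma\|_\Sigma^2\le4(8+1+2+8)\eta=76\eta$. Since $\tr\Sigma\le2$, part (d) gives $\Dchi\rho{\wh\rho}\le\eps$. The cost~\eqref{eq:cost} is $O(r^{1.5}d^{1.5}/\eps+rK^2/\eps^2)$.
\end{proof}

When $K=d$, we may take $W=I$ and skip the first phase. This proves the claim about nonadaptive measurements in Corollary~\ref{cor:high}.

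\begin{remark}\label{rem:pure}
Suppose $r=1$. By Lemma~\ref{lem:shadow}, $O(d/\gamma)$ nonadaptive measurements give a $Y$ with $\|Y-\rho\|\le\sqrt\gamma/2$. A rank-one projector $W$ closest to $Y$ then has $\tr\rho W^\perp=\|W-\rho\|^2\le\gamma$. Taking $\gamma=\eps$ achieves infidelity $\eps$ with $O(d/\eps)$ copies. Taking $\gamma=\eta/\sqrt d$, $w=1$, and $\wh A=W$ in the preceding proof achieves $\chi^2$-divergence $\eps$ with $O(d^{1.5}/\eps)$ copies. No second phase is needed.
\end{remark}

\section{Open Problems}

Our constants deteriorate at least exponentially with the number of parties. Theorem~\ref{thm:main} therefore does not settle the case of many qubits measured one at a time. What replaces $K$ in that setting?

The first phase of our algorithm needs communication while a copy is being measured. One could instead require every party to fix its POVM before the copy arrives, while still allowing adaptivity between copies. Our lower bounds apply to this model, but we do not know whether they are tight for it.

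In the other direction, one could allow all measurements whose elements have positive partial transposes, or let each party store its shares of many copies. Our masking argument concerns product vectors on a single copy, and it covers neither model. It would be interesting to find the dependence on rank and dimension in each.

Finally, Corollary~\ref{cor:KL} leaves the logarithmic factors for relative entropy undetermined, and our classical post-processing uses exponentially large nets. Can the bounds of Theorem~\ref{thm:main} be attained in time polynomial in $d$ and $1/\eps$?

\end{document}
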